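# Behavior Policy Search without the Curse of Horizon: Minimax Regret and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior policy search lowers the variance of policy evaluation by adapting the policy that collects the data. Its known guarantees depend on the size of the importance weights or on the number of trajectories, and both can be exponential in the horizon. We remove this dependence and determine the optimal rates up to logarithmic factors. With $S$ states, $A$ actions and horizon $H$, the minimax excess variance over $T$ episodes, relative to the best Markov behavior policy, is $\widetilde\Theta((SAH)^{1/3}T^{2/3})$. A counting algorithm attains this rate. It needs no model, allows non-Markov dynamics and rewards that change adversarially, and obeys state-wise convex safety constraints at every decision. In a fixed environment, $\widetilde\Theta(SAH/\epsilon^2)$ episodes are necessary and sufficient to find an $\epsilon$-optimal behavior policy. Our algorithm mixes a Markov policy with the target policy once per episode. Leaving the Markov class is necessary: every learner confined to it can be made to suffer linear regret for exponentially many episodes.

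## 1 Introduction

Sequential decision policies are used in settings such as advertising (Bottou et al., 2013) and adaptive medical treatment (Murphy, 2005), where their value must be measured before they are adopted. The standard measurement runs the *target policy* and averages its returns. This is unbiased in any environment, but it spends episodes on actions that say little about the value. Running a suitable *behavior policy* and correcting by importance sampling is also unbiased, and it can have much smaller variance.

The best behavior policy depends on the unknown environment. Hanna et al. (2017) therefore posed the problem of *behavior policy search*: learn this policy while the evaluation is running. In one-step problems, the same task is called online variance reduction, and it admits sublinear regret even against adversarial outcomes (Borsos et al., 2018).

Long horizons are the obstacle. An importance weight is a product of $H$ ratios, so a moderate change at each step can make the variance exponentially large. Gradient analyses assume bounds on these weights or their moments, and inherit those bounds in their constants. One-step methods treat every action sequence as a separate item, and pay for $A^H$ items. To our knowledge, the following question has remained open: *can an efficient learner match the variance of the best Markov behavior policy at a cost polynomial in the horizon, without assuming bounded weights or a Markov environment?* For reward maximization under changing dynamics, the corresponding answer is no (Tian et al., 2021).

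We answer the question positively and identify the optimal rates.

1. We give an algorithm with regret $\widetilde O((SAH)^{1/3}T^{2/3})$ against adversarial, history-dependent environments, under arbitrary state-wise convex constraints that the target satisfies (Theorem 1). The regret becomes logarithmic when weights are bounded (Theorem 2). A variant handles linear-softmax policies with polynomial dependence on all parameters (Theorem 3).
2. We show that $\widetilde O(SAH/\epsilon^2)$ on-policy episodes suffice to learn an $\epsilon$-optimal behavior policy (Theorem 4).
3. We prove lower bounds that match Theorems 1 and 4 up to logarithms, already in a fixed Markov decision process (Theorem 5). We also prove an exponential lower bound for all learners that use only Markov behavior policies (Theorem 6).

## 2 Related Work

**Behavior Policy Design.** Hanna et al. (2017) minimize the variance by stochastic gradient descent. Hanna et al. (2024) prove convexity and global convergence for linear-softmax policies in a fixed environment, assuming bounded importance ratios. However, a bound $c$ on each ratio only bounds a trajectory weight by $c^H$. *In contrast, our main bounds assume nothing about these ratios and allow the environment to change.*

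Liu and Zhang (2024) derive variance-reducing behavior policies by backward recursion and fit them to offline data. Chen et al. (2024) add safety by solving, at each state, a convex variance-minimization problem under a cost constraint relative to the target. We use two ideas from this line: the recursion for the second moment, which Lemma 1 states in unrolled form, and the state-wise form of the constraints. These methods need a Markov environment, and their optimality statements assume exact value functions. *In contrast, we estimate no value function and account for the full cost of learning.*

Mukherjee et al. (2022, 2024) give finite-sample guarantees for data collection with a certainty-equivalence estimator in tree-structured Markov decision processes (MDPs). *In contrast, we study an estimator that stays unbiased without any structural assumption.*

**Online Variance Reduction.** Borsos et al. (2018) obtain regret $\widetilde O(n^{1/3}T^{2/3})$ against all distributions on $n$ items. Applied to action sequences, this gives $n=A^H$. Borsos et al. (2019) compete with mixtures of a given list of samplers, at a cost that grows with the list. Ryu and Boyd (2014) obtain $O(\sqrt T)$ excess variance for exponential families, with a constant governed by fourth moments of the weights. Dai et al. (2023) study adversarial outcomes in two-arm experiments. *In contrast, we compete with all Markov policies, and both regret and running time are polynomial in the horizon.*

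**Techniques.** Defensive mixtures are due to Hesterberg (1995); see also Owen and Zhou (2000). Weighted counts appear in the cross-entropy method (Rubinstein and Kroese, 2004), and Douc et al. (2007) use squared weights to minimize variance. Our analysis uses the be-the-leader argument for logarithmic loss (Cesa-Bianchi and Lugosi, 2006). Theorem 3 uses the online Newton step (Hazan et al., 2007), with a quadratic bound similar in spirit to that of Jézéquel et al. (2020). Our exponents agree with the lower bound of Carpentier and Munos (2012) for one-step stratified sampling. The waiting action in our hard instance follows Domingues et al. (2021).

## 3 Background

An episode is a sequence $(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$, with states in a set of size $S$ and actions in a set of size $A$. An *environment* gives the conditional law of each state and each reward given everything before it. We do not assume the Markov property, so a state may be only a partial observation. We assume $r_h\ge0$ and $\sum_h r_h\le1$.

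A policy $b$ draws $a_h$ from $b_h(\cdot\mid x_h)$, where $x_h$ is the history up to $s_h$. It is *Markov* if this distribution depends only on $(h,s_h)$. We fix a known Markov target policy $\pi$, with value $J=\mathbb E_\pi[\sum_h r_h]$. Write
$$
b_{1:h}=\prod_{k=1}^h b_k(a_k\mid x_k),\qquad \rho^b_h=\frac{\pi_{1:h}}{b_{1:h}},\qquad Y^b=\sum_{h=1}^H\rho_h^b r_h .
$$
Here $Y^b$ is the per-decision importance sampling estimator (Precup et al., 2000).

Let $G_h=\sum_{k\ge h}r_k$, and define
$$
m_h=G_h^2-G_{h+1}^2=2r_hG_h-r_h^2,\qquad F(b)=\mathbb E_\pi\Big[\sum_{h=1}^H m_h\rho_h^b\Big].
$$
Throughout, $0\cdot(\pm\infty)=0$. Note that $m_h\ge r_h^2$ and $\sum_h m_h\le1$. In particular, $F(\pi)\le1$.

**Lemma 1.** *If $F(b)<\infty$, then $\mathbb E_b[Y^b]=J$ and $\mathbb E_b[(Y^b)^2]=F(b)$. If $F(b)=\infty$, then $Y^b$ is biased or has infinite variance.*

Appendix A.1 gives the proof. We therefore score a policy by $V(b)=F(b)-J^2$. Ordinary importance sampling of a signed or vector-valued outcome $f$ with $\|f\|\le1$ is also covered. Its second moment is $F(b)$ for the single reward $r_H=\|f\|$.

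**Constraints.** For every $(h,s)$, we are given a closed convex set $K_{h,s}$ of action distributions that contains $\pi_h(\cdot\mid s)$. A policy is *feasible* if $b_h(\cdot\mid x_h)\in K_{h,s_h}$ at every history. Let $\mathcal K$ be the set of feasible Markov policies. The unconstrained problem takes each $K_{h,s}$ to be the whole simplex.

For example, consider an MDP with costs in which the target's cost value functions $q^c$ and $v^c$ are known. For $\kappa\ge0$, let
$$
K_{h,s}=\Big\{p:\ \sum_a p(a)q_h^c(s,a)\le v_h^c(s)+\kappa/H\Big\}.
$$
The expected cost of a feasible policy $b$ then exceeds that of $\pi$ by $\mathbb E_b\sum_h[q_h^c(s_h,a_h)-v_h^c(s_h)]\le\kappa$. Such local conditions are standard in safe reinforcement learning (Chow et al., 2018).

**Regret.** In episode $t=1,\dots,T$, an adversary chooses an environment and the learner chooses a feasible policy $b_t$. Both choices may depend on earlier episodes. The learner sees only its own trajectory and reports $Y_t=Y^{b_t}$. Let $J_t$, $F_t$ and $V_t$ refer to the $t$-th environment. Define
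$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^TV_t(b_t)-\inf_{\mu\in\mathcal K}\mathbb E\sum_{t=1}^TV_t(\mu).
$$
Replacing $V_t$ by $F_t$ leaves this quantity unchanged.

Suppose the environments are fixed in advance and the regret is finite. Then the infimum selects the best policy in hindsight, and the errors $Y_t-J_t$ are martingale differences. Hence $T^{-1}\sum_tY_t$ is unbiased for $T^{-1}\sum_tJ_t$, and its variance exceeds that of the best fixed design in $\mathcal K$ by exactly $\mathrm{Reg}_T/T^2$.

We use natural logarithms and the shorthands
$$
d=SAH,\qquad D=d\Big(1+2\log\Big(1+\frac{T}{SA}\Big)\Big).
$$

## 4 Online Variance Minimization for Contextual Bandits

We first develop two tools in the case $H=1$, where $F(\mu)=\mathbb E_\pi[r^2\rho^\mu]$. Section 5 applies both without change.

The first tool controls large weights. Replacing $\rho$ by $\min\{\rho,C\}$ would destroy convexity. Instead, for $C\ge1$, we use
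$$
\varphi(z)=\begin{cases}z,&z\le C,\\ C+C\log(z/C),&z>C.\end{cases}
$$

**Lemma 2.** *The function $x\mapsto\varphi(e^x)$ is convex and increasing. For all $z,z'\in(0,\infty)$,*
$$
\min\{z,C\}\le\varphi(z)\le z,\qquad \varphi(z)-z'\le\min\{z,C\}\log\frac z{z'} .
$$

*Proof.* The derivative of $\varphi(e^x)$ is $\min\{e^x,C\}$, which is positive and nondecreasing. The first two inequalities follow from $0\le\log y\le y-1$ for $y\ge1$. The tangent at $\log z$ gives $\varphi(z)-\varphi(z')\le\min\{z,C\}\log(z/z')$, and $\varphi(z')\le z'$. ∎

Apply the last inequality to the weights of a learner $\mu_t$ and a comparator $\mu$:
$$
\mathbb E_\pi[r^2\varphi(\rho^{\mu_t})]-F(\mu)\le\mathbb E_\pi\Big[r^2\min\{\rho^{\mu_t},C\}\log\frac{\mu(a\mid s)}{\mu_t(a\mid s)}\Big].
$$
The right side is a logarithmic-loss regret. Its coefficient is at most $C$, however large the comparator's weights are.

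The second tool minimizes such a regret under constraints. Let $K$ be a nonempty closed convex set of action distributions. Call an action *allowed* if some member of $K$ gives it positive probability. For positive counts $N$, define
$$
P_K(N)=\operatorname*{argmax}_{p\in K}\sum_{a\text{ allowed}}N(a)\log p(a).
$$
By convexity, $K$ contains a point that is positive on all allowed actions. The maximizer therefore exists, is unique, and is positive on those actions. Without constraints, $P_K(N)$ simply normalizes the counts.

**Lemma 3.** *Let $a_1,\dots,a_n$ be allowed actions and let $w_1,\dots,w_n\in[0,B]$, where $B>0$. Put $N_i(a)=B+\sum_{j<i}w_j\mathbf 1\{a_j=a\}$ and $p_i=P_K(N_i)$. For every $p\in K$,*
$$
\sum_{i=1}^n w_i\log\frac{p(a_i)}{p_i(a_i)}\le AB\Big(1+2\log\Big(1+\frac nA\Big)\Big).
$$

Appendix A.2 gives the proof. The bound does not depend on the shape of $K$, and it needs no strictly feasible point. It also holds for every sequence, so the weights may depend on the learner's own choices.

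## 5 Online Variance Minimization for Sequential Reinforcement Learning

Mixing with the target at rate $\gamma$ at each step would only bound the weights by $\gamma^{-H}$. We mix once per episode instead. For a policy $\mu$ and $\gamma\in(0,1)$, define $\mu^\gamma$ by
$$
\mu^\gamma_{1:h}=(1-\gamma)\mu_{1:h}+\gamma\pi_{1:h}.\tag{1}
$$
To run it, follow $\pi$ for the whole episode with probability $\gamma$, and follow $\mu$ otherwise. The importance weights use (1) in both cases.

At any history, the action distribution of $\mu^\gamma$ is a convex combination of those of $\mu$ and $\pi$. The coefficient of $\mu$ is $(1-\gamma)\mu_{1:h-1}/\mu^\gamma_{1:h-1}$, taken to be zero if the denominator vanishes. Thus $\mu^\gamma$ is feasible whenever $\mu$ is.

Define the surrogate objective
$$
\Phi(\mu)=\mathbb E_\pi\Big[\sum_{h=1}^Hm_h\,\varphi(\rho_h^\mu)\Big].
$$

**Lemma 4.** *The function $\Phi$ is convex on $\mathcal K$. If $C=1/\gamma$, then every policy $\mu$ satisfies*
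$$
(1-\gamma)F(\mu^\gamma)\le\mathbb E_\pi\Big[\sum_hm_h\min\{\rho^\mu_h,C\}\Big]\le\Phi(\mu)\le F(\mu).
$$

Appendix A.3 gives the proof. Because the logarithm of a trajectory weight is a sum over steps, Lemma 2 splits the regret for $\Phi$ into one counting problem for each pair $(h,s)$. This yields the following algorithm.

---

**Algorithm 1: Squared-Weight Counting**

**Input:** target $\pi$, sets $K_{h,s}$, constants $C,C'\ge1$, and a rule for choosing $b_t$.

1. Set $N(h,s,a)=CC'$ for all $(h,s,a)$.
2. For $t=1,\dots,T$:
   - Set $\mu_{t,h}(\cdot\mid s)=P_{K_{h,s}}(N(h,s,\cdot))$.
   - Run $b_t$ for one episode and report $Y_t$.
   - For each $h$, add to $N(h,s_h,a_h)$ the weight
$$
w_{t,h}=\rho_H^{b_t}\sum_{k=h}^Hm_k\min\{\rho_k^{\mu_t},C\}.
$$

---

Only $H$ count vectors change in an episode. Without constraints, an episode takes $O(HA)$ arithmetic operations. With constraints, it takes $H$ convex programs in $A$ variables.

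**Lemma 5.** *Suppose each $b_t$ is feasible and satisfies $\pi_{1:H}\le C'(b_t)_{1:H}$ on all trajectories. Then, for every $\mu\in\mathcal K$,*
$$
\mathbb E\sum_{t=1}^T\Phi_t(\mu_t)\le\mathbb E\sum_{t=1}^TF_t(\mu)+CC'D .
$$

Appendix A.4 gives the proof. Choosing $b_t$ by (1) gives our main result.

**Theorem 1.** *Run Algorithm 1 with $C=C'=1/\gamma$ and $b_t=\mu_t^\gamma$. Every $b_t$ is feasible, and every $Y_t$ is conditionally unbiased for $J_t$. Against any adversary,*
$$
(1-\gamma)\,\mathbb E\sum_tF_t(b_t)\le\inf_{\mu\in\mathcal K}\mathbb E\sum_tF_t(\mu)+\frac D{\gamma^2}.\tag{2}
$$
*If $T\ge8D$ and $\gamma=(D/T)^{1/3}$, then*
$$
\mathrm{Reg}_T\le4D^{1/3}T^{2/3}.
$$

Appendix A.5 gives the proof. For $T<8D$, running $\pi$ already has regret at most $T\le2D^{1/3}T^{2/3}$.

If the constraints themselves bound the weights, no mixture is needed and the regret is logarithmic in $T$.

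**Theorem 2.** *Suppose $\pi_{1:h}\le C\mu_{1:h}$ for all $\mu\in\mathcal K$, all $h$ and all trajectories. Algorithm 1 with $C'=C$ and $b_t=\mu_t$ has $\mathrm{Reg}_T\le C^2D$.*

*Proof.* The assumption gives $\Phi_t=F_t$ on $\mathcal K$. Apply Lemma 5. ∎

The approach also extends beyond tables. Consider policies $\mu_\theta$, possibly history-dependent and on an arbitrary state space. Suppose that:

- $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^{d_\Theta}$ of diameter at most $R$;
- the family contains $\pi$;
- whenever $\pi_h(a\mid s_h)>0$, the map $\theta\mapsto-\log\mu_{\theta,h}(a\mid x_h)$ is finite, convex and differentiable, with gradient norm at most $\Gamma$, where $\Gamma>0$.

Linear-softmax policies $\mu_{\theta,h}(a\mid x_h)\propto\pi_h(a\mid s_h)e^{\langle\theta,\psi(x_h,a)\rangle}$ with $\|\psi\|\le1$ and $0\in\Theta$ qualify, with $\Gamma=2$. Their weights can be exponential in $RH$.

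**Theorem 3.** *Let $D'=(2+\Gamma RH)(1+d_\Theta\log(1+T))$. There is a learner whose regret against $\{\mu_\theta\}$ is at most $4(D')^{1/3}T^{2/3}$ for every adversary. It performs at most one online Newton update per episode. Its policies are feasible if all the $\mu_\theta$ are.*

Appendix A.6 gives the update and the proof.

## 6 Learning a Behavior Policy from Logged Episodes

Sometimes the aim is to prepare one behavior policy for later use, and the variance incurred during learning does not matter. Algorithm 1 can then be run on logged episodes of the target policy. This replaces $C'=1/\gamma$ by $C'=1$ and gives a faster rate.

**Theorem 4.** *Suppose $T\ge4D$ independent episodes of $\pi$ are drawn from one environment. Run Algorithm 1 on them with $\gamma=\sqrt{D/T}$, $C=1/\gamma$ and $C'=1$. Let $\bar\mu=T^{-1}\sum_t\mu_t$, averaged state by state. Then $\bar\mu^\gamma$ is feasible and*
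$$
\mathbb E\,V(\bar\mu^\gamma)-\inf_{\mu\in\mathcal K}V(\mu)\le4\sqrt{D/T}.
$$

Appendix A.7 gives the proof. Expected excess variance $\epsilon$ thus takes $\widetilde O(SAH/\epsilon^2)$ episodes and one pass over the data. The output consists of one Markov policy and one mixing probability.

## 7 Lower Bounds

Both rates are optimal up to logarithms, even when the environment is Markov and never changes.

**Theorem 5.** *Let $S,A\ge2$ and $H,T\ge1$, and impose no constraints. There are a target policy and a family of MDPs with the same known transitions for which the following hold.*

1. *Every learner has $\mathrm{Reg}_T\ge\frac1{128}\min\{T,\ d^{1/3}T^{2/3}\}$ on some fixed MDP in the family.*
2. *Every procedure that collects $T$ episodes adaptively and outputs a policy $\hat b$ has, on some MDP in the family,*
$$
\mathbb E\,V(\hat b)-\inf_{\mu\in\mathcal K}V(\mu)\ge\tfrac1{256}\min\{1,\sqrt{d/T}\}.
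$$

*Both statements allow history-dependent policies.*

Appendix A.8 gives the proof.

Our comparator is Markov, but the mixture (1) generally is not. The next theorem shows that a learner must leave the Markov class. It covers any rule, randomized or not, that selects a Markov policy and computes the weights from that policy.

**Theorem 6.** *Let $S=A=2$, let $\pi$ be uniform, and impose no constraints. Suppose $1\le T\le(4/3)^H/9$.*

1. *If every $b_t$ is Markov, then $\mathrm{Reg}_T\ge T/24$ on some fixed sequence of deterministic MDPs.*
2. *If a procedure outputs a Markov policy after $T$ episodes, then its expected excess variance is at least $1/24$ in some fixed, possibly non-Markov, environment.*

Appendix A.9 gives the proof. On the sequences in part 1, Theorem 1 gives regret $\widetilde O(H^{1/3}T^{2/3})$.

## 8 Conclusion

Behavior policy search does not suffer from the curse of horizon. Its minimax regret is $\widetilde\Theta((SAH)^{1/3}T^{2/3})$ for $T\ge SAH$ (Theorems 1 and 5), and its sample complexity is $\widetilde\Theta(SAH/\epsilon^2)$ (Theorems 4 and 5). Adversarial change, partial observation and state-wise safety constraints do not worsen these rates beyond logarithms. Restricting the learner to Markov policies has an exponential cost (Theorem 6).

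Some limitations remain. The upper and lower bounds differ by the cube root of a logarithm for regret, and by its square root for excess variance. Against adaptive adversaries, the comparator is chosen outside the expectation. The constraint sets must be known, and the lower bounds concern the importance sampling estimator. Finally, the per-decision analysis needs $m_h\ge0$, which can fail after subtracting control variates. Learning the behavior policy and the control variates together is a natural next problem.

## A Proofs

### A.1 Proof of Lemma 1

The trajectory laws under $b$ and $\pi$ differ only in their action probabilities. Hence, for any nonnegative function $f$ of the trajectory up to $r_k$,
$$
\mathbb E_b[\rho_k^bf]=\mathbb E_\pi[f\,\mathbf 1\{b_{1:k}>0\}].\tag{3}
$$
Take $f=r_k$ and sum over $k$. Since rewards are nonnegative, $Y^b$ is unbiased exactly when, almost surely under $\pi$, $r_k>0$ implies $b_{1:k}>0$ for every $k$. This condition holds if $F(b)<\infty$, because $m_k\ge r_k^2$.

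Under the condition, (3) gives $\mathbb E_b[\rho_h^br_h\,\rho_k^br_k]=\mathbb E_\pi[\rho_h^br_hr_k]$ for $h\le k$. Therefore
$$
\mathbb E_b[(Y^b)^2]=\mathbb E_\pi\sum_h\rho_h^b\,(r_h^2+2r_hG_{h+1})=F(b),
$$
whether or not this is finite. Both claims follow. ∎

### A.2 Proof of Lemma 3

Assume $n\ge1$. Sums over actions range over the allowed actions unless stated otherwise.

**Stability.** Fix $i$ and let $z_a=p_{i+1}(a)/p_i(a)$. First-order optimality of $p_i$ and of $p_{i+1}$ over $K$ gives
$$
\sum_aN_i(a)(z_a-1)\le0,\qquad\sum_aN_{i+1}(a)(z_a^{-1}-1)\le0.
$$
Adding the two inequalities yields
$$
\sum_aN_i(a)\frac{(z_a-1)^2}{z_a}\le w_i\,\frac{z_{a_i}-1}{z_{a_i}}.
$$
Every term on the left is nonnegative. Keeping only the term $a=a_i$, we obtain
$$
z_{a_i}\le1+\frac{w_i}{N_i(a_i)}=\frac{N_{i+1}(a_i)}{N_i(a_i)}.
$$
The logarithms of these count ratios are nonnegative and telescope. Hence
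$$
\sum_iw_i\log\frac{p_{i+1}(a_i)}{p_i(a_i)}\le B\sum_a\log\frac{N_{n+1}(a)}B\le AB\log\Big(1+\frac nA\Big).\tag{4}
$$
The last step is Jensen's inequality over all $A$ actions, whose counts sum to at most $(A+n)B$.

**Comparison with the next iterate.** Let $f_0(u)=B\sum_a\log u(a)$ and $f_i(u)=w_i\log u(a_i)$. The point $p_{i+1}$ maximizes $f_0+\dots+f_i$ over $K$. Induction on $n$ therefore gives
$$
\sum_{i=0}^nf_i(u)\le\sum_{i=0}^nf_i(p_{i+1})\qquad\text{for all }u\in K.
$$
Choose $u=(1-\alpha)p+\alpha p_1$ with $\alpha=A/(A+n)$. Since $u\ge\alpha p_1$ and $u\ge(1-\alpha)p$,
$$
\begin{aligned}
\sum_iw_i\log\frac{p(a_i)}{p_{i+1}(a_i)}
&\le AB\log\frac1\alpha+nB\log\frac1{1-\alpha}\\
&\le AB\log\Big(1+\frac nA\Big)+AB.
\end{aligned}
$$
Adding (4) proves the lemma. ∎

### A.3 Proof of Lemma 4

On a trajectory with $\pi_{1:H}>0$, the function
$$
\mu\mapsto\log\rho_h^\mu=\log\pi_{1:h}-\sum_{k\le h}\log\mu_k(a_k\mid s_k)
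$$
is convex on $\mathcal K$, with values in $(-\infty,\infty]$. Its composition with the convex increasing function $x\mapsto\varphi(e^x)$ is convex. The coefficients $m_h$ are nonnegative, and the law under $\pi$ does not depend on $\mu$. Thus $\Phi$ is convex.

For $C=1/\gamma$, equation (1) gives $(1-\gamma)\rho_h^{\mu^\gamma}\le\min\{\rho_h^\mu,C\}$. Combine this with Lemma 2, multiply by $m_h$, sum over $h$, and take expectations. ∎

### A.4 Proof of Lemma 5

We may assume $\mathbb E\sum_tF_t(\mu)<\infty$. Condition on the earlier episodes, on $b_t$, and on the $t$-th environment.

Since $\pi\in\mathcal K$, the target takes only allowed actions. Almost surely under $\pi$, the weight $\rho_k^{\mu_t}$ is therefore positive and finite. The same holds for $\rho_k^\mu$ whenever $m_k>0$, because $F_t(\mu)<\infty$. Write
$$
\ell_{t,h}=\log\frac{\mu_h(a_h\mid s_h)}{\mu_{t,h}(a_h\mid s_h)}.
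$$
Then
$$
\begin{aligned}
\Phi_t(\mu_t)-F_t(\mu)
&\le\mathbb E_\pi\Big[\sum_km_k\min\{\rho_k^{\mu_t},C\}\sum_{h\le k}\ell_{t,h}\Big]&&\text{(Lemma 2)}\\
&=\mathbb E_{b_t}\Big[\sum_hw_{t,h}\ell_{t,h}\Big].&&\text{(by (3))}
\end{aligned}
$$
The indicator in (3) equals one here because $\pi_{1:H}\le C'(b_t)_{1:H}$.

Put $B=CC'$. Since $\sum_km_k\le1$, we have $0\le w_{t,h}\le B$. Almost surely, $w_{t,h}>0$ implies $\mu_h(a_h\mid s_h)>0$. Each term $w_{t,h}\ell_{t,h}$ is thus bounded below by a constant, so we may take total expectations and sum over $t$.

It remains to bound the sum along each realization. Let $n_{h,s}$ be the number of episodes with $s_h=s$. Feasibility of $b_t$ ensures that all observed actions are allowed. At each pair $(h,s)$, Algorithm 1 is exactly the rule of Lemma 3. Hence
$$
\sum_{t,h}w_{t,h}\ell_{t,h}\le\sum_{h,s}AB\Big(1+2\log\Big(1+\frac{n_{h,s}}A\Big)\Big)\le BD.
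$$
The last step uses Jensen's inequality and $\sum_sn_{h,s}=T$ for every $h$. ∎

### A.5 Proof of Theorem 1

Feasibility was shown after (1). Equation (1) also gives $\pi_{1:h}\le\gamma^{-1}(b_t)_{1:h}$. Thus $F_t(b_t)\le1/\gamma$, and Lemma 1 gives unbiasedness. The same inequality verifies the hypothesis of Lemma 5. Combining Lemmas 4 and 5 proves (2).

Let $F^*=\inf_{\mu\in\mathcal K}\mathbb E\sum_tF_t(\mu)$. Since $\pi\in\mathcal K$, we have $F^*\le T$. By (2),
$$
\mathrm{Reg}_T\le\frac{\gamma F^*+D/\gamma^2}{1-\gamma}\le\frac{\gamma T+D/\gamma^2}{1-\gamma}.
$$
For $\gamma=(D/T)^{1/3}\le1/2$, this is at most $4D^{1/3}T^{2/3}$. ∎

### A.6 Proof of Theorem 3

If $T<8D'$, run $\pi$. Otherwise set
$$
\gamma=(D'/T)^{1/3},\qquad C=1/\gamma,\qquad U=\Gamma RH,\qquad\beta=\frac1{2+U}.
$$
Write $\rho_k^\theta$ for the weight of $\mu_\theta$. Lemma 1 and the inequalities of Lemma 4 use neither finiteness of the state space nor the Markov property of $\mu$, so they apply here.

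**The update.** Start from any $\theta_1\in\Theta$ and $M_0=2\beta(\Gamma H)^2I$. In episode $t$, run $b_t=\mu_{\theta_t}^\gamma$ and compute
$$
v_k=\gamma^2\rho_H^{b_t}\,m_k\min\{\rho_k^{\theta_t},C\},\qquad g_t=\sum_kv_k\,\nabla_\theta\log\rho_k^{\theta}\big|_{\theta=\theta_t}.
$$
If $\pi_{1:H}=0$, set $v_k=0$ and $g_t=0$. Note that $\sum_kv_k\le1$ and $\|g_t\|\le\Gamma H$. Put $M_t=M_{t-1}+2\beta g_tg_t^\top$. Let $\theta_{t+1}$ be the projection of $\theta_t-M_t^{-1}g_t$ onto $\Theta$ in the norm $\|\cdot\|_{M_t}$.

**A quadratic bound.** For all $u\le U$,
$$
1-e^{-u}\le u-\beta u^2.\tag{5}
$$
For $u\le0$, this follows from $e^{-u}\ge1-u+u^2/2$. For $u\ge0$, it follows from $e^{-u}\ge\frac{2-u}{2+u}=1-u+\frac{u^2}{2+u}$.

Fix $\theta\in\Theta$. Let $u_k=\langle\nabla\log\rho_k^{\theta_t},\theta_t-\theta\rangle$, so that $|u_k|\le U$. Convexity of $\log\rho_k^\theta$ gives
$$
\rho_k^\theta\ge\rho_k^{\theta_t}e^{-u_k}\ge\min\{\rho_k^{\theta_t},C\}\,e^{-u_k}.
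$$
Put $\xi_t=\langle g_t,\theta_t-\theta\rangle=\sum_kv_ku_k$. Conditionally on the past and the $t$-th environment,
$$
\begin{aligned}
(1-\gamma)F_t(b_t)-F_t(\mu_\theta)
&\le\mathbb E_\pi\sum_km_k\min\{\rho_k^{\theta_t},C\}(1-e^{-u_k})&&\text{(Lemma 4)}\\
&\le\gamma^{-2}\,\mathbb E_{b_t}\sum_kv_k(u_k-\beta u_k^2)&&\text{(by (3) and (5))}\\
&\le\gamma^{-2}\,\mathbb E_{b_t}[\xi_t-\beta\xi_t^2].&&\text{(Cauchy–Schwarz)}
\end{aligned}
$$

**Summation.** Projection does not increase the $M_t$-distance to $\theta$. Therefore
$$
2\xi_t\le\|\theta_t-\theta\|_{M_t}^2-\|\theta_{t+1}-\theta\|_{M_t}^2+g_t^\top M_t^{-1}g_t.
$$
We have $\|\theta_t-\theta\|_{M_t}^2=\|\theta_t-\theta\|_{M_{t-1}}^2+2\beta\xi_t^2$. Moreover,
$$
2\beta\,g_t^\top M_t^{-1}g_t=1-\frac{\det M_{t-1}}{\det M_t}\le\log\frac{\det M_t}{\det M_{t-1}},\qquad M_T\preceq(1+T)M_0.
$$
Summing over $t$ gives
$$
\sum_t(\xi_t-\beta\xi_t^2)\le\beta U^2+\frac{d_\Theta}{4\beta}\log(1+T)\le D'.
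$$
Thus (2) holds for the family $\{\mu_\theta\}$ with $D'$ in place of $D$. The family contains $\pi$, so the calculation in Appendix A.5 gives the regret bound. Feasibility follows as after (1). ∎

### A.7 Proof of Theorem 4

The set $\mathcal K$ is convex, so $\bar\mu$ and $\bar\mu^\gamma$ are feasible. Let $F^*=\inf_{\mu\in\mathcal K}F(\mu)\le1$. Then
$$
\begin{aligned}
(1-\gamma)\,\mathbb EF(\bar\mu^\gamma)
&\le\mathbb E\,\Phi(\bar\mu)\le\frac1T\,\mathbb E\sum_t\Phi(\mu_t)&&\text{(Lemma 4)}\\
&\le F^*+\frac D{\gamma T}.&&\text{(Lemma 5 with }b_t=\pi)
\end{aligned}
$$
The expected excess variance is therefore at most $(\gamma+D/(\gamma T))/(1-\gamma)$. Substituting $\gamma=\sqrt{D/T}\le1/2$ gives the claim. ∎

### A.8 Proof of Theorem 5

**The family.** There are $S-1$ ordinary states and one absorbing state with zero reward. The initial state is uniform over the ordinary states. In an ordinary state, one action *waits* and keeps the state unchanged. Waiting pays $1$ at step $H$ and $0$ earlier. Each of the other $A-1$ actions *exits* to the absorbing state.

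An exit is a triple $i=(s,h,a)$. Each ordinary state has $k=(A-1)H$ exits, so there are $n=(S-1)k\ge d/4$ exits in total. Exit $i$ pays a Bernoulli reward of mean $\sigma_i^2$. The family consists of all $\sigma\in\{0,\eta\}^n$ with $\eta\in(0,1]$.

Before an exit, the history is determined by the initial state and the step. A policy therefore matters only through the numbers
$$
u_i=k\cdot\Pr(\text{exit }i\text{ is taken}\mid s_1=s),\qquad i=(s,h,a).
$$
Let $\bar u_s$ and $\bar\sigma_s$ denote averages over the exits of $s$. Every $u\ge0$ with all $\bar u_s\le1$ is realized by a Markov policy, by using the corresponding conditional exit probabilities. The target is the policy with all $u_i=1/2$. It waits to the end with probability $1/2$.

**Excess variance.** By the definition of $F$,
$$
4F(b)=\frac1{S-1}\sum_s\Big[\frac1{1-\bar u_s}+\frac1k\sum_{i\text{ of }s}\frac{\sigma_i^2}{u_i}\Big],
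$$
where $0/0=0$. Let $z_s=1+\bar\sigma_s\in[1,2]$. The choice $u_i=\sigma_i/z_s$ makes the bracket equal to $z_s^2$. For any $u$, the inequality $1/y\ge2z_s-z_s^2y$, applied to $y=1-\bar u_s$, shows that the bracket is at least
$$
z_s^2+\frac1k\sum_{i\text{ of }s}L_i,\qquad L_i=\frac{(z_su_i-\sigma_i)^2}{u_i}.
$$
Consequently,
$$
V(b)-\inf_{\mu\in\mathcal K}V(\mu)\ge\frac1{4n}\sum_iL_i,\qquad
L_i\ge\begin{cases}u_i,&\sigma_i=0,\\ \eta\,\mathbf 1\{u_i\le\eta/4\},&\sigma_i=\eta.\end{cases}\tag{6}
$$

**Changing one coordinate.** Draw $\sigma$ uniformly from $\{0,\eta\}^n$. Fix $i$ and all other coordinates. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the interaction when $\sigma_i=0$ and $\sigma_i=\eta$. Let $T_i$ count the episodes that take exit $i$.

The two interactions can be coupled to agree until exit $i$ first pays a reward. Each use of that exit causes this with probability $\eta^2$. Hence every event $E$ satisfies
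$$
\mathbb P_1(E)\ge\mathbb P_0(E)-\eta^2\,\mathbb E_0T_i.\tag{7}
$$

**Part 1.** Set $\eta=\min\{1,(d/T)^{1/3}\}$. Add a subscript $t$ for the policy $b_t$, and let $X=\mathbb E_0\sum_tu_{t,i}$. Then $\mathbb E_0T_i=X/n$.

If $X\ge\eta T/16$, then (6) gives $\mathbb E_0\sum_tL_{t,i}\ge\eta T/16$.

Otherwise, Markov's inequality gives $\sum_t\mathbb P_0(u_{t,i}>\eta/4)\le T/4$. Also,
$$
\eta^2\,\mathbb E_0T_i\le\frac{\eta^3T}{16n}\le\frac14 .
$$
By (7), $\sum_t\mathbb P_1(u_{t,i}\le\eta/4)\ge T/2$. Then (6) gives $\mathbb E_1\sum_tL_{t,i}\ge\eta T/2$.

In both cases, the average of the two expectations is at least $\eta T/32$. Average over the other coordinates and sum over $i$ in (6). The regret averaged over $\sigma$ is at least $\eta T/128$, so some $\sigma$ attains this bound.

**Part 2.** Set $\eta=\frac14\min\{1,\sqrt{d/T}\}$, and let $u$ describe the output $\hat b$. By (6) and (7),
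$$
\mathbb E_0L_i+\mathbb E_1L_i\ge\frac\eta4\big[\mathbb P_0(u_i>\eta/4)+\mathbb P_1(u_i\le\eta/4)\big]\ge\frac\eta4\big(1-\eta^2\,\mathbb E_0T_i\big).
$$
We have $\sum_iT_i\le T$, and $\sigma_i=0$ has probability $1/2$. The average of $\mathbb E_0T_i$ over $i$ and the other coordinates is therefore at most $2T/n$. Since $2\eta^2T/n\le1/2$, the excess variance averaged over $\sigma$ is at least
$$
\frac14\cdot\frac12\cdot\frac\eta4\cdot\frac12=\frac\eta{64}.
$$
Some $\sigma$ attains this bound. ∎

### A.9 Proof of Theorem 6

Call the states *on* and *off*, and the actions $0$ and $1$. We use $H+1$ deterministic MDPs whose transitions ignore the actions.

- In $\mathcal M_j$, for $1\le j\le H$, the state is on only at step $j$. The only reward is $1$ for taking action $1$ at that step.
- In $\mathcal M_*$, the state is always on. The only reward is $1$ at step $H$, for either action.

For a Markov policy $b$, let $p_h=b_h(1\mid\text{on})$ and $\bar p=H^{-1}\sum_hp_h$. Under the uniform target, a step at which $b$ uses probabilities $(p,1-p)$ has expected ratio $1/(4p(1-p))\ge1$. The steps are independent, so Jensen's inequality gives
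$$
\frac1H\sum_jF_{\mathcal M_j}(b)\ge\frac1H\sum_j\frac1{4p_j}\ge\frac1{4\bar p},
$$
$$
F_{\mathcal M_*}(b)=\prod_h\frac1{4p_h(1-p_h)}\ge\big(4\bar p(1-\bar p)\big)^{-H}.
$$
Call $b$ *tilted* if $\bar p\ge3/4$. A tilted policy has $F_{\mathcal M_*}(b)\ge(4/3)^H\ge9T$. The average of $F_{\mathcal M_j}(b)$ over $j$ is at least $1/4$ for every Markov policy, and at least $1/3$ for one that is not tilted.

Let $\mu^\circ$ take action $1$ when on and act uniformly when off. Then $F_{\mathcal M_j}(\mu^\circ)=1/4$ for every $j$.

Let $\mathcal E_\delta$ be the environment that secretly draws a fresh MDP in each episode. It draws $\mathcal M_*$ with probability $\delta$, and a uniform $\mathcal M_j$ otherwise. Its function $F$ is the corresponding average. We compare $\mathcal E_0$ with $\mathcal E_\delta$ for $\delta=1/(2T)$.

Under $\mathcal E_\delta$, with probability at least $1/2$, none of the $T$ episodes uses $\mathcal M_*$. Given this event, the interaction has the same law as under $\mathcal E_0$. Thus every event $E$ satisfies
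$$
\mathbb P_{\mathcal E_\delta}(E)\ge\tfrac12\,\mathbb P_{\mathcal E_0}(E).\tag{8}
$$

**Part 1.** Suppose the expected number of tilted $b_t$ under $\mathcal E_0$ is at most $T/2$. Then the expected total excess of $F$ over $\mu^\circ$ is at least $(T/2)(1/3-1/4)=T/24$.

Otherwise, (8) shows that the expected number of tilted $b_t$ under $\mathcal E_\delta$ is at least $T/4$. Each has $F\ge9T\delta=9/2$. Since $F(\pi)\le1$, the expected total excess over $\pi$ is at least $9T/8-T=T/8$.

In each case, the MDP of episode $t$ is drawn independently of $b_t$. The stated excess is therefore an average, over sequences of MDPs, of the excess on each sequence against one fixed Markov policy. Some sequence then has regret at least $T/24$.

**Part 2.** If the output is tilted with probability at most $1/2$ under $\mathcal E_0$, its expected excess over $\mu^\circ$ is at least $1/24$. Otherwise, by (8), it is tilted with probability at least $1/4$ under $\mathcal E_\delta$. Its expected excess over $\pi$ in that environment is then at least $\frac14\cdot\frac92-1=\frac18$. ∎
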